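# Chaos and Learning Rates in Model-free Q-learning for $H_2/H_\infty$ Control of Stochastic Discrete-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which dynamics Q-learning can generate for the stochastic $H_2/H_\infty$ problem when the problem is solvable, the state weight is positive definite and all expectations are exact. With a single state and disturbance-dependent noise, the standard iteration can converge to a cycle of any period and can be chaotic. Sufficiently small learning rates with divergent sum restore monotone convergence for every solvable one-state plant. This remedy already fails with two states, for every sequence of rates. With more states and any rates not exceeding $1/2$, the iterates can follow any prescribed continuous vector field on a ball, to any accuracy. Finally, an explicit solvable five-state plant is given on which no iterate is admissible. In all the negative results, the attenuation level is close to the optimal one.

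## I. Introduction

Mixed $H_2/H_\infty$ control seeks a feedback that attenuates disturbances and minimizes the output energy under the worst of them. Limebeer et al. [2] formulated it as a Nash game. Chen and Zhang [3] extended this formulation to state-dependent noise, and Zhang et al. [4] treated discrete-time systems with $(x,v)$-dependent noise. The design reduces to coupled generalized algebraic Riccati equations (GAREs).

Reinforcement learning offers a way to solve such equations without a model. Al-Tamimi et al. [5] developed Q-learning for the zero-sum problem. Jiang et al. [1] proposed a version with two Q-functions for the stochastic mixed problem, and identified it with a coupled Riccati recursion. They state that the iterates converge monotonically and become admissible after finitely many steps. Their comparison argument [1, Lemma 4] treats a Nash pair as a joint minimizer of both costs, which it need not be. The behavior of the algorithm therefore remains to be determined.

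Related recursions have been studied for deterministic linear-quadratic games. Weeren et al. [6] analyzed the scalar continuous-time case. Nortmann et al. [7] gave local convergence criteria, and Huang et al. [8] proved convergence under smallness conditions on the plant. Salizzoni et al. [9] numerically observed cycles and bounded nonconvergent orbits for positive definite weights, but left their existence unproved. All their scalar experiments converged. Outside the linear-quadratic setting, value iteration can cycle in finite Markov games [10], multiplicative weights can be chaotic [11], and replicator dynamics can approximate arbitrary flows [12]. These results do not cover the $H_2/H_\infty$ game, whose two costs are determined by one output and one number $\gamma$.

We ask what the algorithm of [1] can do on a solvable problem when it never meets a singularity, and whether a learning rate makes it converge. For exact expectations and a positive definite state weight, we obtain the following answers.

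1. With one state, one control and one disturbance, the iteration started from zero can converge to a cycle of any period. It can also follow any prescribed sign pattern at alternate steps, and the iteration map can have positive topological entropy.
2. For every solvable one-state plant, small learning rates with divergent sum give monotone convergence to the least solution. For a solvable two-state plant, no sequence of rates gives convergence to a solution.
3. In higher dimension, the iterates can approximately follow any continuous vector field on a ball. One plant does this for all sequences of rates in $(0,1/2]$.
4. On an explicit solvable five-state plant, no iterate is admissible, whatever the rates.

In particular, [1, Lemmas 5 and 6, Theorem 2] do not hold as stated.

Section II describes the problem and the iteration. Section III proves the first three results, Section IV gives the five-state plant, and Section V concludes. The lemmas are proved in the Appendix.

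*Notations:* Inequalities between symmetric matrices are in the semidefinite order, and those between pairs are componentwise. $\|\cdot\|$ is the Euclidean or induced norm, and $\otimes$ is the Kronecker product. $l^2_\omega$ is the space of nonanticipative mean-square summable processes. A superscript $+$ denotes the image under the map being discussed.

## II. Problem formulation and preliminary

Consider the plant

$$x_{k+1}=A_1x_k+B_1u_k+C_1v_k+(A_2x_k+C_2v_k)\omega_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^{m_1}$ and $v_k\in\mathbb R^{m_2}$. The scalar noises $\omega_k$ are independent, with mean zero and variance one. The controlled output satisfies $\|y_k\|^2=x_k^TQx_k+\|u_k\|^2$, and the costs are

$$J_1=\sum_{k\ge0}E\left(\gamma^2\|v_k\|^2-\|y_k\|^2\right),\qquad J_2=\sum_{k\ge0}E\|y_k\|^2. \tag{2}$$

**Assumption 1.** $Q>0$. In particular, the plant is exactly observable.

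**Definition 1.** A gain $K_2$ is *admissible* if (1), with $u=K_2x$ and $v=0$, is asymptotically stable in the mean square (ASMS). Its $l^2_\omega$ gain from $v$ to $y$ at $x_0=0$ is denoted by $\|\mathcal L\|$. The infimum of $\|\mathcal L\|$ over admissible gains is $\gamma^*$.

**Problem 1.** Find an admissible $K_2$ with $\|\mathcal L\|<\gamma$, and a gain $K_1$, such that $v=K_1x$ minimizes $J_1$ against $u=K_2x$, and $u=K_2x$ minimizes $J_2$ against $v=K_1x$.

We use the standard Lyapunov criterion [13]. The system $x^+=(A+\bar A\omega)x$ is ASMS if and only if $X>A^TXA+\bar A^TX\bar A$ for some $X>0$. In that case, for $S\ge0$, the equation $X=A^TXA+\bar A^TX\bar A+S$ has a unique solution, and $X\ge S$.

Write $Z=(P,Y)$ for the pair called $(-P_1,P_2)$ in [1]. Put

$$A_u=A_1+B_1K_2,\qquad A_c=A_u+C_1K_1,\qquad A_s=A_2+C_2K_1,$$

$$\Delta_1=\gamma^2I-C_1^TPC_1-C_2^TPC_2,\qquad \Delta_2=I+B_1^TYB_1.$$

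The gains of $Z$ are defined by the linear equations

$$\gamma^2K_1=C_1^TPA_c+C_2^TPA_s,\qquad K_2=-B_1^TYA_c. \tag{3}$$

**Definition 2.** A pair $Z$ is *regular* if $\Delta_1>0$, $\Delta_2>0$ and (3) has a unique solution.

For a regular pair, let $\mathcal A(X)=A_c^TXA_c+A_s^TXA_s$ and define $F(Z)=(P^+,Y^+)$ by

$$\begin{aligned}P^+&=Q+K_2^TK_2-\gamma^2K_1^TK_1+\mathcal A(P),\\ Y^+&=Q+K_2^TK_2+\mathcal A(Y).\end{aligned} \tag{4}$$

Equations (3) and (4) give

$$\begin{aligned}P^+&=Q+K_2^TK_2+K_1^T\Delta_1K_1+A_u^TPA_u+A_2^TPA_2,\\ Y^+-P^+&=\gamma^2K_1^TK_1+\mathcal A(Y-P).\end{aligned} \tag{5}$$

Hence $0\le P\le Y$ implies $Q\le P^+\le Y^+$.

**Definition 3.** A *solution* of the GAREs is a regular fixed point of $F$ with $P,Y>0$. A plant is *solvable* at level $\gamma$ if it has one.

**Lemma 1** ([4], [13]). The gains of a solution solve Problem 1.

**Proof.** See Appendix A. ∎

The two Q-function matrices of [1] are affine functions $H(Z)$ of $Z$. Suppose that expectations are exact and the regression has full rank. Then one least-squares step sends $H(Z)$ to $\hat H=H(F(Z))$, by [1, Lemma 2 and its proof]. The usual update with learning rate $\theta$ replaces $H$ by $(1-\theta)H+\theta\hat H$, and is equally model-free. We therefore study

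$$Z^{(1)}=F(0)=(Q,Q),\qquad Z^{(i+1)}=(1-\theta_i)Z^{(i)}+\theta_iF(Z^{(i)}), \tag{6}$$

where $0<\theta_i\le1$. Such a sequence is called a *run*, and it is *regular* if all its terms are. The gains of $Z^{(i)}$ are $K_1^{(i)},K_2^{(i)}$. The algorithm of [1] is the case $\theta_i\equiv1$.

## III. Dynamics of Q-learning for the stochastic $H_2/H_\infty$ problem

### A. Chaos with One State

Let $n=m_1=m_2=1$ and $\gamma=1$. For small $\delta>0$ and a parameter $\lambda$, take

$$\begin{gathered}A_1=8\delta^2,\qquad B_1=1,\qquad C_1=2\delta^3,\\ A_2=-8\delta^5+4\lambda\delta^7,\qquad C_2=1,\qquad Q=1-32\delta^4-6\delta^6.\end{gathered} \tag{7}$$

Introduce coordinates $(\xi,p)$ by

$$Y=1+\delta^2(\lambda-\xi),\qquad P=1-\delta^6p. \tag{8}$$

In these coordinates, $F$ is close to the quadratic map $f_\lambda(\xi)=\lambda-\xi^2$.

**Lemma 2.** Let $\lambda,\xi$ range over bounded sets and let $5\le p\le7$. For small $\delta$ the pair (8) is regular, and uniformly

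$$K_1=\frac{4\delta\xi}{p-2}+O(\delta^3),\qquad \xi^+=\lambda-\frac{16\xi^2}{(p-2)^2}+O(\delta^2),\qquad p^+=6+O(\delta^2). \tag{9}$$

The same remainder bounds hold for first derivatives in $(\xi,p)$. Moreover, $(Q,Q)$ is regular, and $F(Q,Q)$ has coordinates $(\lambda,6)+O(\delta^2)$.

**Proof.** See Appendix B. ∎

**Theorem 1.** Consider plant (7) with $\theta_i\equiv1$.

1. For $\lambda$ in a compact subset of $[1,2)$ and all sufficiently small $\delta$, the plant is solvable and the run is regular and bounded.
2. For every $r\ge2$ there is $\lambda\in[1,2)$ such that, for all sufficiently small $\delta$, the run converges to a cycle of least period $r$. This property and solvability persist under small perturbations of the six coefficients.
3. Fix a sufficiently small $\delta$. For every sequence $s_0,s_1,\ldots\in\{-1,1\}$ there is $\lambda\in[1.8,1.99]$ such that
$$s_jK_1^{(5+2j)}\ge\delta/20\qquad\text{for all }j\ge0.$$
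4. For all sufficiently small $\delta$ and all $\lambda\in[1.8,1.99]$, the map $F$ has topological entropy at least $\frac12\log2$ on a compact forward-invariant set of regular pairs.

**Proof.** We apply classical interval arguments for the quadratic family [15] to (9).

1) Choose $\rho>0$ such that $(\lambda+\rho)^2<2\lambda+\rho$ on the given compact set. Then $f_\lambda$ maps $[-\lambda-\rho,\lambda+\rho]$ into its interior. On the rectangle

$$\mathcal R=\{|\xi|\le\lambda+\rho,\ |p-6|\le\delta\},$$

Lemma 2 gives $\xi^+=f_\lambda(\xi)+O(\delta)$ and $p^+=6+O(\delta^2)$. Thus $F$ maps $\mathcal R$ into its interior, and $Z^{(2)}\in\mathcal R$. Brouwer's theorem gives a fixed point in $\mathcal R$, where $P$ and $Y$ are positive.

2) Let $\lambda_r$ be the largest root below $2$ of the polynomial $\lambda\mapsto f_\lambda^r(0)$. We have $\lambda_2=1$. Since

$$f_{\lambda_r}^{r+1}(0)=\lambda_r>0,\qquad f_2^{r+1}(0)=-2,$$

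induction shows that these roots exist and increase strictly. Hence $0$ has least period $r$ at $\lambda=\lambda_r$.

At $\delta=0$, the map $(\xi,p)\mapsto(\xi^+,p^+)$ in (9) has zero derivative at $(0,6)$. Its $r$th iterate therefore has zero derivative at $(\lambda_r,6)$. Choose a small closed disc about this point whose first $r$ images, starting with the disc itself, are disjoint, and which the $r$th iterate contracts into its interior.

These properties persist for small $\delta$, and the disc then contains $Z^{(2)}$. This proves convergence to a cycle of least period $r$. For fixed $\delta$, all the conditions used here and in 1) are open in the coefficients.

3) Put $J=[-1.3,1.3]$ and $J_{\pm1}=\pm[0.1,1.3]$. Direct calculation gives, for $1.8\le\lambda\le1.99$,

$$f_\lambda^2(\pm0.1)<-1.4,\qquad f_\lambda^2(\pm1.3)>1.7. \tag{10}$$

Also $f_{1.8}^4(0)>1.7$ and $f_{1.99}^4(0)<-1.5$. Each $\xi^{(i)}$ is continuous in $\lambda$, and $\xi^{(5)}=f_\lambda^4(0)+O(\delta)$. So $\xi^{(5)}$ takes every value in $J$.

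Suppose that $\xi^{(i)}$ takes every value in $J$ on a compact parameter interval. For either sign $s$, it maps some compact subinterval exactly onto $J_s$. By (10), $\xi^{(i+2)}$ takes every value in $J$ on that subinterval. Intersecting the resulting nested intervals gives a parameter with $\xi^{(5+2j)}\in J_{s_j}$ for all $j$. The claim follows because $K_1=\delta(\xi+O(\delta))$ on $\mathcal R$.

4) Fix $\lambda$, and repeat the preceding argument with the initial point $(\xi,6)$, $\xi\in J$, as the parameter. The points of $\mathcal R$ whose $F^2$-orbits keep $\xi$ in $J_{-1}\cup J_1$ form a compact set, which is forward invariant under $F^2$. Recording signs is a continuous semiconjugacy from this set onto the full one-sided two-shift. Thus $F^2$ has entropy at least $\log2$ on $\mathcal R$. ∎

**Remark 1.** The mechanism uses both disturbance channels. A change in $Y$ changes the control, and hence changes the worst disturbance through $C_1$. Through $C_2$, the square of that disturbance returns to $Y$. In the equation for $P$, this square is almost cancelled by $-\gamma^2K_1^2$.

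### B. Convergence Analysis with Learning Rates

Although $F$ need not preserve order, its off-diagonal derivatives have a fixed sign when $n=1$. This permits the comparison method for cooperative systems [14].

**Lemma 3.** Let $n=1$, with $m_1,m_2$ arbitrary. Every pair in $\Omega=\{0\le P\le Y,\ \Delta_1>0\}$ is regular. On $\Omega$,

$$\frac{\partial P^+}{\partial Y}\ge0,\qquad \frac{\partial Y^+}{\partial P}\ge0.$$

**Proof.** See Appendix C. ∎

**Theorem 2.** Every solvable plant with $n=1$ has a least solution. There is $\bar\theta>0$, depending on the plant and $\gamma$, such that every run with $\theta_i\le\bar\theta$ and $\sum_i\theta_i=\infty$ is regular, is nondecreasing and converges to that solution.

**Proof.** Let $Z^*=(P^*,Y^*)$ be a solution. Equation (4) gives $A_c^2+A_s^2<1$, and then (5) gives $Q\le P^*\le Y^*$. The set

$$\mathcal D=\{Z:0\le P\le Y,\ Z\le Z^*\}$$

is a compact subset of $\Omega$ containing $(Q,Q)$.

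Put $T_\theta=(1-\theta)\,\mathrm{id}+\theta F$. By compactness and Lemma 3, there is $\bar\theta\in(0,1]$ such that all four partial derivatives of $T_\theta$ are nonnegative on $\mathcal D$ for $\theta\le\bar\theta$. Two ordered points of $\mathcal D$ can be joined inside $\mathcal D$ by first raising $Y$ and then raising $P$. Hence $T_\theta$ preserves order on $\mathcal D$. It fixes $Z^*$ and preserves $0\le P\le Y$, so it maps $\mathcal D$ into itself.

For each $\theta>0$, the inequality $Z\le F(Z)$ is equivalent to $Z\le T_\theta(Z)$. It holds at $(Q,Q)$. If it holds at $Z\in\mathcal D$, then $T_\theta(Z)\le T_\theta^2(Z)$, so it holds at $T_\theta(Z)$. The run is therefore nondecreasing and has a limit $Z^\infty\in\mathcal D$. The series $\sum_i\theta_i(F(Z^{(i)})-Z^{(i)})$ converges and $\sum_i\theta_i=\infty$. Thus $F(Z^\infty)=Z^\infty$.

Let $\tilde Z$ be any solution, and let $W\in\mathcal D$ be the componentwise minimum of $Z^*$ and $\tilde Z$. Each component of $W$ agrees with that of a solution lying above $W$. Lemma 3 therefore gives $F(W)\le W$. By induction the run stays below $W$, so $Z^\infty\le\tilde Z$. ∎

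The restriction to one state is sharp. Let $\gamma=1$, $Q=\operatorname{diag}(1-2\delta^4,1)$, and

$$x_1^+=u-\delta^2v+(\delta^5x_1+\delta^2x_2+v)\omega,\qquad x_2^+=\tfrac12x_2, \tag{11}$$

where subscripts now denote coordinates.

**Theorem 3.** For all sufficiently small $\delta$, plant (11) is solvable and every run is regular. No run converges to a solution. If $\sum_i\theta_i=\infty$, then $\|K_1^{(i)}\|\to\infty$.

**Proof.** Write $K_1=(\kappa_1,\kappa_2)$, and let $(\alpha_1,\alpha_2)$ be the first row of $A_c$. With $t=1/(1+Y_{11})$ and $d=1-P_{11}-t\delta^4P_{11}$, equations (3) become

$$d\kappa_1=\delta^5P_{11},\qquad d\kappa_2=\delta^2\left(P_{11}+\tfrac12tP_{11}Y_{12}-\tfrac12P_{12}\right),$$

$$\alpha_1=-t\delta^2\kappa_1,\qquad \alpha_2=-t\left(\delta^2\kappa_2+\tfrac12Y_{12}\right),$$

$$K_2=-\left(Y_{11}\alpha_1,\ Y_{11}\alpha_2+\tfrac12Y_{12}\right).$$

Consider the box $|P_{11}-Q_{11}|\le\delta^5$, $|Y_{11}-1|\le\delta$. There $\Delta_1=\delta^4+O(\delta^5)$ and $d=\frac32\delta^4+O(\delta^5)$, so the pair is regular. Put

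$$\sigma=1+\tfrac14Y_{12}-\tfrac12P_{12},\qquad S=1+|P_{12}|+|Y_{12}|.$$

Then $\kappa_1=\frac23\delta+O(\delta^2)$ and $\kappa_2=\frac23\delta^{-2}(\sigma+O(\delta S))$. Both $\alpha_1$ and the first entry of $K_2$ are $O(\delta^3)$. Both $\alpha_2$ and the second entry are $O(S)$. Substitution in (4) yields

$$\begin{aligned}P_{11}^+&=Q_{11}+O(\delta^6),& Y_{11}^+&=1+O(\delta^2),\\ P_{12}^+&=O(\delta^3S),& Y_{12}^+&=\frac{4\sigma}{9\delta}+O(S).\end{aligned} \tag{12}$$

The $(1,1)$ entries evolve autonomously, and their map sends the box into itself. It has a fixed point by Brouwer's theorem. At that point the map of the $(1,2)$ entries is affine. By (12), its linear part $N$ satisfies $\det(I-N)=-1/(9\delta)+O(1)\ne0$, so it also has a fixed point. Each $(2,2)$ entry occurs only in its own equation, with coefficient $1/4$. We thus obtain a fixed point of $F$.

At this fixed point, $(A_u,A_2)$ and $(A_c,A_s)$ are upper triangular pairs. Their first diagonal entries are $O(\delta)$, and their second ones are $1/2$ and $0$. Both pairs are therefore ASMS, and (4) and (5) give $P,Y\ge Q$. The plant is solvable.

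On the convex cone $Y_{12}\ge4|P_{12}|$ we have $\sigma\ge S/10$. For small $\delta$, (12) gives

$$Y_{12}^+\ge2S\ge4|P_{12}^+|.$$

Every run starts in the box and the cone, so it stays in both. This closed set contains no fixed point, because $Y_{12}^+\ge2Y_{12}+2$ there. Finally, $Y_{12}^{(i+1)}\ge Y_{12}^{(i)}+2\theta_i$. Hence $S$ and $\kappa_2$ tend to infinity when $\sum_i\theta_i=\infty$. ∎

### C. Realization of Arbitrary Vector Fields

We next show that small learning rates leave room for arbitrary motion. The plants below use the noise to make copies of a value matrix without creating cross terms.

**Lemma 4.** Let $\varphi:\mathbb R^N\to\mathbb R^N$ be a polynomial map of degree at most two, having a fixed point where $I-D\varphi$ is invertible. Let $L$ be an integer with $2^{L-1}\ge N+2$, and let $R,\varepsilon>0$. There exist a plant with $m_1=m_2=1$, $Q=I$ and $\gamma^*=1$, a number $\gamma_0>1$, and linear functions $z_1(Y),\ldots,z_L(Y)\in\mathbb R^N$ with the following properties for $1<\gamma<\gamma_0$.

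1. The plant is solvable, every run is regular, and $z_j^{(i)}:=z_j(Y^{(i)})$ vanishes at $i=1$.
2. As long as $\|z_1^{(1)}\|,\ldots,\|z_1^{(i)}\|\le R$, the run stays in a fixed bounded set, and
$$\begin{aligned}z_j^{(i+1)}&=(1-\theta_i)z_j^{(i)}+\theta_iz_{j+1}^{(i)}\qquad(j<L),\\ z_L^{(i+1)}&=(1-\theta_i)z_L^{(i)}+\theta_i\left(\varphi(z_1^{(i)})+d_i\right),\qquad\|d_i\|\le\varepsilon.\end{aligned} \tag{13}$$
Moreover, $N$ fixed entries of $K_1^{(i)}$ form a vector within $\varepsilon$ of $z_1^{(i)}$.

**Proof.** See Appendix D. ∎

**Theorem 4.** Let $G$ be a continuous vector field on the closed unit ball $\mathcal B\subset\mathbb R^d$, and let $\varepsilon>0$. There exist a plant with $m_1=m_2=1$, $Q=I$ and $\gamma^*=1$, numbers $\gamma_0>1$ and $c>0$, and a linear function $\chi(Y)\in\mathbb R^d$ such that the following hold for $1<\gamma<\gamma_0$.

1. The plant is solvable and every run is regular.
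2. Take any rates $\theta_i\le1/2$. Let $X(t)$ be the piecewise linear curve through the points $\chi(Y^{(i)})$ at the times $t_i=c\sum_{j<i}\theta_j$. Then $X(0)=0$. Until $X$ first leaves $\mathcal B$, it satisfies, between nodes,
$$\|\dot X(t)-G(X(t))\|\le\varepsilon.$$
3. Until that time, $d$ fixed entries of $K_1^{(i)}$ form a vector within $\varepsilon$ of $X(t_i)$.

**Proof.** Choose a polynomial field $g$ within $\varepsilon/2$ of $G$ on $\mathcal B$. We may require $g(x^0)=0$ and $Dg(x^0)=I$ at $x^0=(2,0,\ldots,0)$. Indeed, these conditions can be imposed on a closer approximation by adding $(x_1/2)^k$ times an affine map with coefficients $O(k)$. This correction tends to zero on $\mathcal B$ as $k\to\infty$.

Let $s=\deg g$. For $1\le a\le s$, let $m_a(x)$ list the monomials of degrees $1$ to $a$, with $m_1(x)=x$, and put $m=(m_1,\ldots,m_s)$. We have $m_{a+1}=\psi_a(m_a)$ with $\psi_a$ quadratic for $a<s$, and $g=\psi_s(m_s)$ with $\psi_s$ affine. For $h>0$, define

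$$\varphi(y_1,\ldots,y_s)=\left(y_1+h\psi_s(y_s),\ \psi_1(y_1),\ldots,\psi_{s-1}(y_{s-1})\right).$$

The point $m(x^0)$ is fixed. A vector fixed by $D\varphi$ there has the form $Dm(x^0)w$ with $Dg(x^0)w=0$, so it is zero.

Apply Lemma 4 with tolerance $h^2$ and $R=1+\max_{\|x\|\le2}\|m(x)\|$, taking $L$ independent of $h$. All constants in $O(\cdot)$ below are independent of $h$, $i$, $\gamma$ and the rates.

Let $z_{j,a}$ be the $a$th block of $z_j$, and set $\chi=L^{-1}\sum_jz_{j,1}$ and $c=h/L$. Let $i_*\le\infty$ be the first index at which $\|\chi\|>1$ or $\|z_1\|>R$. For $i<i_*$, summing (13) gives

$$\chi^{(i+1)}-\chi^{(i)}=c\theta_i\left(\psi_s(z_{1,s}^{(i)})+O(h)\right)=O(h\theta_i). \tag{14}$$

We repeatedly use the following fact. If $0<b\le1$, $r_1=0$ and

$$r_{i+1}\le(1-b\theta_i)r_i+Ch\theta_i, \tag{15}$$

then $r_i\le Ch/b$ by induction.

The vector $(z_{j,1}-\chi)_{j=1}^L$ has zero mean. Up to an error $O(h\theta_i)$, one step multiplies it by $(1-\theta_i)I+\theta_i\Pi$, where $\Pi$ is the cyclic shift. On vectors of zero mean this matrix has norm

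$$\sqrt{1-2\theta_i(1-\theta_i)\left(1-\cos\tfrac{2\pi}L\right)}\le1-\tfrac12\theta_i\left(1-\cos\tfrac{2\pi}L\right).$$

Thus (15) gives $z_{j,1}^{(i)}=\chi^{(i)}+O(h)$ for all $j$ and $i\le i_*$.

Suppose that $z_{j,a}=m_a(\chi)+O(h)$ for all $j$, with $a<s$. By (13) and (14), the error $\|z_{L,a+1}-m_{a+1}(\chi)\|$ satisfies (15) with $b=1$. The same then holds successively for $j=L-1,\ldots,1$. All these errors start at zero, since $m(0)=0$. Induction on $a$ yields

$$z_j^{(i)}=m(\chi^{(i)})+O(h)\qquad(i\le i_*). \tag{16}$$

For small $h$, (14) and (16) exclude $\|z_1^{(i_*)}\|>R$. Hence $i_*$ is the first index at which $\chi$ lies outside $\mathcal B$. On every earlier segment, the same two equations give $\dot X=g(X)+O(h)$. This proves 2) for small $h$. Statement 3) follows from (16) and Lemma 4. ∎

**Remark 2.** Take $G$ with an attracting periodic orbit through the origin, lying in the interior of $\mathcal B$. For small $\varepsilon$, every run with $\theta_i\le1/2$ and $\sum_i\theta_i=\infty$ stays bounded and circulates forever. This includes the classical schedule $\theta_i=1/(i+1)$.

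**Remark 3.** The negative results concern attenuation levels near $\gamma^*$. For (7) and (11), a disturbance acting only at time zero shows that $(\gamma^*)^2\ge Q_{11}$. Hence $\gamma/\gamma^*=1+O(\delta^4)$.

## IV. $H_2/H_\infty$ controller design on a five-state plant

Failure to converge does not by itself prevent admissibility. In the following example, admissibility fails at every step. Let $Q=I$, $\gamma^2=100/99$, and

$$\begin{aligned}x_1^+&=7x_1+x_2+u_1,& x_4^+&=1.2x_4+0.1u_2,\\ x_2^+&=-0.5x_2+x_5\omega,& x_5^+&=u_2,\\ x_3^+&=7.07x_1+x_2+u_1+v.\end{aligned} \tag{17}$$

**Theorem 5.** Plant (17) is solvable and every run is regular. For every sequence of rates in $(0,1]$ and every $i$, the gain $K_2^{(i)}$ is not admissible.

**Proof.** Consider pairs with $0\le P\le Y$ that are block diagonal with block sizes $2,1,1,1$, and have $P_{33}=Y_{33}=1$. Then $\Delta_1=1/99$, and (3) has the unique solution

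$$v=6.93x_1+0.99\beta x_2,\qquad u_1=-7x_1+(0.01\beta-1)x_2,\qquad u_2=10(\rho-1.2)x_4,$$

where

$$\beta=\frac{1+Y_{12}/2}{1.01+0.01Y_{11}},\qquad \rho=\frac{1.2(1+Y_{55})}{1+Y_{55}+0.01Y_{44}}.$$

The closed loop has $x_1^+=0.01\beta x_2$, $x_3^+=7x_1+\beta x_2$ and $x_4^+=\rho x_4$. Thus $F$ preserves the block structure, and

$$\begin{gathered}Y_{11}^+=99,\qquad Y_{12}^+=7+6.93\beta,\qquad Y_{22}^+\ge1+\beta^2,\\ Y_{44}^+=1+1.2\rho Y_{44},\qquad Y_{55}^+=1+Y_{22}.\end{gathered} \tag{18}$$

To construct a solution, take $Y_{11}=99$ and $Y_{12}=-4186/293$, so that $\beta=-900/293$. These values are fixed by the first two equations of (18). The leading block of $A_c$ has eigenvalues $0$ and $-1/2$. The Lyapunov equation for the leading block of $Y$ therefore determines $Y_{22}$ and makes that block positive definite. Put $Y_{55}=1+Y_{22}$, and take the positive root of the equation for $Y_{44}$, for which $0<\rho<1$.

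The unspecified blocks of $P$ do not affect the gains. They solve Lyapunov equations with positive definite forcing, so $P>0$. Hence the plant is solvable.

For the runs, put $s=Y_{12}+2$ and $w=Y_{44}+2$. The linear inequalities

$$1\le Y_{11}\le99,\qquad 3\le w\le1.5s,\qquad w\le4.5Y_{22},\qquad w\le7Y_{55} \tag{19}$$

hold at $Y=I$. They imply $\beta\ge s/4$, and then (18) gives

$$s^+\ge1.5s,\qquad 3\le w^+\le0.12+1.44w\le1.5w,$$

$$Y_{22}^+\ge1+\frac{s^2}{16}\ge\frac s2\ge\frac{w^+}{4.5},\qquad Y_{55}^+\ge\frac w{4.5}\ge\frac{w^+}7.$$

So $F$ preserves (19), and by convexity every run satisfies it. It follows that $\rho\ge1.2/1.07>1.12$ at every iteration. Under each learned control, $x_4^+=\rho x_4$ is unstable. ∎

**Remark 4.** The divergence of $Y_{12}$ makes the estimated cost of using $u_2$ grow faster than the estimated cost of leaving $x_4$ uncontrolled. The learner therefore keeps postponing stabilization. The effect resembles the loss of stability caused by discounting [16].

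## V. Conclusion

Solvability, exact data and a regular iteration do not ensure that $H_2/H_\infty$ Q-learning converges. With disturbance-dependent noise, it can be chaotic for a single state. Small learning rates with divergent sum restore convergence for all solvable one-state plants, and this guarantee fails for two states. Larger plants can make the iterates approximate arbitrary vector fields, or remain inadmissible forever. We have not determined whether one-state chaos is possible when $C_2=0$, or how far above $\gamma^*$ chaos can occur.

## VI. Appendix

### A. Proof of Lemma 1

At a solution, (4) shows that $(A_c,A_s)$ is ASMS, and (5) shows that $K_2$ is admissible. For $u=K_2x$ and $v\in l^2_\omega$, completion of squares gives

$$J_1=-x_0^TPx_0+\sum_kE\,(v_k-K_1x_k)^T\Delta_1(v_k-K_1x_k).$$

Thus $v=K_1x$ minimizes $J_1$. When $x_0=0$, stability of $(A_c,A_s)$ bounds the $l^2_\omega$ norm of $v$ by a constant times that of $v-K_1x$. Hence $\|\mathcal L\|<\gamma$.

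For $v=K_1x$ and any $u$ with $J_2<\infty$, Assumption 1 gives $x\in l^2_\omega$. Then

$$J_2=x_0^TYx_0+\sum_kE\,(u_k-K_2x_k)^T\Delta_2(u_k-K_2x_k),$$

so $u=K_2x$ is optimal. ∎

### B. Proof of Lemma 2

With $t=1/(1+Y)$, equations (3) and (4) give $A_c=t(A_1+C_1K_1)$, $K_2=-YA_c$, and

$$K_1=\frac{tA_1C_1+A_2}{P^{-1}-1-tC_1^2}, \tag{20}$$

$$P^+=Q+(Y^2+P)t^2(A_1+C_1K_1)^2+P(A_2+K_1)^2-K_1^2.$$

Under (8), $\Delta_1=(p-4)\delta^6+4p\delta^{12}>0$ and $t=\frac12-\frac14\delta^2(\lambda-\xi)+O(\delta^4)$. The numerator of (20) is $4\delta^7\xi+O(\delta^9)$, and its denominator is $(p-2)\delta^6+O(\delta^8)$. This proves regularity and the formula for $K_1$.

Next,

$$(Y^2+P)t^2=\tfrac12+\tfrac12(Y-1)^2t^2+(P-1)t^2=\tfrac12+O(\delta^4).$$

Since $K_1=O(\delta)$, we obtain

$$\begin{aligned}(Y^2+P)t^2(A_1+C_1K_1)^2&=32\delta^4+16\delta^5K_1+O(\delta^8),\\ P(A_2+K_1)^2-K_1^2&=-16\delta^5K_1+O(\delta^8).\end{aligned} \tag{21}$$

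Hence $P^+=1-6\delta^6+O(\delta^8)$. By (5), $Y^+=1+K_1^2+O(\delta^4)$. This proves (9). After powers of $\delta$ are cancelled, the remainders are rational functions whose denominators do not vanish at $\delta=0$. The derivative bounds follow.

At $P=Y=Q$, both $\Delta_1$ and the denominator of (20) equal $32\delta^4+O(\delta^6)$. The numerator is $O(\delta^7)$, so $K_1=O(\delta^3)$. The estimates (21) remain valid. Therefore $P^+=1-6\delta^6+O(\delta^8)$ and $Y^+=P^+ +K_1^2=1+O(\delta^6)$. ∎

### C. Proof of Lemma 3

Put $s=B_1B_1^T$ and $t=1/(1+sY)$. Eliminating $K_2$ from (3) gives $A_c=t(A_1+C_1K_1)$. The remaining equation for $K_1$ has coefficient matrix

$$\Theta=\gamma^2I-tPC_1^TC_1-PC_2^TC_2\ge\Delta_1>0.$$

This proves regularity.

Let $r=C_1^TA_c+C_2^TA_s$. Differentiating $\gamma^2K_1=Pr$ at fixed $Y$ gives $\partial_PK_1=\Theta^{-1}r$. The expression for $Y^+$ is stationary in $K_2$, and its gradient in $K_1$ is $2Yr$. Hence

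$$\partial_PY^+=2Yr^T\Theta^{-1}r\ge0.$$

Now fix $P$, and put $w=B_1K_2=-sYA_c$. From (3), $\Delta_1\partial_YK_1=PC_1^T\partial_Yw$. Therefore

$$\partial_YA_c=\mu\,\partial_Yw,\qquad \partial_Yw=-\frac{sA_c}{1+\mu sY},\qquad \mu=1+PC_1\Delta_1^{-1}C_1^T\ge1.$$

The expression for $P^+$ in (4) is stationary in $K_1$, and its gradient in $K_2$ is $-2(Y-P)A_cB_1^T$. Thus

$$\partial_YP^+=\frac{2s(Y-P)A_c^2}{1+\mu sY}\ge0.\qquad∎$$

### D. Proof of Lemma 4

*Encoding of $\varphi$.* Let $r=N+2$. Identify $\mathbb R^N$ with $\{0\}\times\mathbb R^N\times\{0\}\subset\mathbb R^r$, and let $e$ be the first unit vector. There is a linear map $\Lambda$ from symmetric $r\times r$ matrices to $\mathbb R^N$ such that

$$\Lambda\left(ee^T+(e+z)(e+z)^T\right)=\varphi(z),\qquad \Lambda(I)=0. \tag{22}$$

Indeed, the first matrix has the constant $2$ and all monomials of degrees one and two among its entries. Its last diagonal entry is zero, so the coefficient of that entry can be chosen to give $\Lambda(I)=0$.

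Write $\Lambda(M)^T=\sum_{a=1}^re_a^TMV_a$, with unit vectors $e_a$ and $r\times r$ matrices $V_a$. Stack the $e_a$ into a vector $b$ and the $V_a$ into a matrix $V$, padding with zeros to $2^{L-1}$ blocks. Then

$$b^T(I\otimes M)V=\Lambda(M)^T,\qquad b^T(I\otimes M)b=\operatorname{Tr}M.$$

*The plant.* The state is $(\xi_1,\ldots,\xi_L,\zeta)$, where $\zeta$ is scalar and $\xi_j$ consists of $2^{L-j}$ blocks in $\mathbb R^r$. For $j<L$, let $\xi_j'$ and $\xi_j''$ be the two halves of $\xi_j$. For small $\eta>0$, set

$$\begin{aligned}\xi_1^+&=-\eta V\xi_L+\eta^{-1}b\,(u+e^T\xi_L),\\ \xi_{j+1}^+&=\xi_j'+\xi_j''\omega\qquad(1\le j<L),\\ \zeta^+&=e^T\xi_L+u+v.\end{aligned}$$

The middle equations preserve mean-square norms. So $u=-e^T\xi_L$ is admissible when $\eta\|V\|<1$, and it gives $\|\mathcal L\|=1$. From the zero state, every feedback gives $\zeta=v_0$ at time one. Hence $\gamma^*=1$.

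*The iteration.* Consider pairs in which both matrices have the form

$$\operatorname{diag}(I\otimes M_1,\ldots,I\otimes M_{L-1},M_L,1),\qquad M_j\ge0,$$

and let $M_j$ denote the blocks of $Y$. Put $\mu=1-\gamma^{-2}>0$ and $\nu=\mu/\eta^2$. We have $\Delta_1=\gamma^2-1>0$. Equations (3) have the unique solution

$$v=\gamma^{-2}w^T\xi_L,\qquad u=(\mu w-e)^T\xi_L,\qquad w=\frac{e+\Lambda(M_1)}{1+\mu+\nu\operatorname{Tr}M_1}.$$

The closed loop has $\zeta^+=w^T\xi_L$ and $\xi_1^+=W\xi_L$, with $W=\eta(\nu bw^T-V)$. Thus (4) gives

$$\begin{aligned}M_j^+&=I+M_{j+1}\qquad(j<L),\\ M_L^+&=I+(\mu w-e)(\mu w-e)^T+ww^T+W^T(I\otimes M_1)W.\end{aligned} \tag{23}$$

The blocks of $P$ obey the same equations, with the same $w$ and $W$, except that the term $ww^T$ becomes $\mu ww^T$. The block form is preserved, so every run is regular.

Since $\mu=\nu\eta^2$, the map (23) is smooth in $(\eta,\nu)$ near $(0,0)$ on bounded sets. At $(0,0)$ it has

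$$w=e+\Lambda(M_1),\qquad M_L^+=I+ee^T+ww^T. \tag{24}$$

Define $z_j=\Lambda(M_j)$. By (22), these vanish at $Y=I$ and satisfy $z_j^+=z_{j+1}$ for $j<L$. At $(\eta,\nu)=(0,0)$ we also have $z_L^+=\varphi(z_1)$.

Let $\mathcal M$ be the compact convex set defined by $0\le M_j\le(R^2+4+L-j)I$. If $\|z_1\|\le R$, then (24) gives $M_L^+\le(R^2+3)I$. For all sufficiently small $\eta$ and $\nu$, the map (23) therefore sends $\mathcal M\cap\{\|z_1\|\le R\}$ into $\mathcal M$. On that set it also satisfies

$$\|z_L^+-\varphi(z_1)\|\le\varepsilon,\qquad \|\gamma^{-2}w-e-z_1\|\le\varepsilon.$$

Convexity and induction prove statement 2).

*Solvability.* Let $z^*$ be the given fixed point of $\varphi$. At $(\eta,\nu)=(0,0)$, a positive definite fixed point of (23) is

$$M_j=(L-j+1)I+ee^T+(e+z^*)(e+z^*)^T.$$

A tangent vector fixed by the derivative has all its blocks equal to one matrix $U$. The vector $\Lambda(U)$ is then fixed by $D\varphi(z^*)$, so it vanishes. Equation (24) now gives $U=0$. By the implicit function theorem, (23) has a positive definite fixed point for all small $\eta,\nu$.

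At that point $W=O(\eta)$, so the linear equations for the blocks of $P$ also have a positive definite solution. Finally, fix a small $\eta$, and choose $\gamma_0>1$ so that $\nu$ is small enough for all $1<\gamma<\gamma_0$. ∎
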